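# Approximate Reduction and Complete Refinement of Uncertain Rule Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study acyclic rule bases with certainties in $[0,1]$, conjunctive conditions, and the MYCIN combination functions: MIN, multiplication and probabilistic sum. Ling and Valtorta showed that these rule bases cannot in general be reduced to flat ones. They also conjectured that *complete refinement* of deep rule bases, in which the structure may change arbitrarily, is NP-hard.

We prove that every such rule base is approximated within a factor $1-\varepsilon$, on all inputs, by a possibly much larger one of depth $O(\varepsilon^{-2}\log(2/\varepsilon))$. We then classify complete refinement for every continuous, monotone, efficiently computable error tolerance. Either one linear programming algorithm meets the tolerance on all consistent sets of cases, up to an arbitrarily small additive error, or meeting it is NP-hard. In particular, if no certainty may be overstated, then every fixed fraction below $1-1/e$ of the prescribed certainties is attainable in polynomial time, and every fixed fraction above it is NP-hard to attain.

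Thus the conjecture is true for probabilistic sum. If MAX replaces probabilistic sum, and a proposition may occur in several rules, it is false unless P = NP. Finally, our reduction theorem gives a polynomial-time additive approximation scheme for consistent cases when probabilistic sum is kept and disjunctive conditions are allowed.

**Key Words:** rule base refinement, certainty factors, depth reduction, hardness of approximation.

## 1 Introduction

A knowledge engineer who is given a set of cases would like a program to produce rules that derive them. For rule bases with uncertainty, finding suitable strengths for a *prescribed* inference net is NP-hard [Valtorta, 1991]. The engineer, however, is free to choose another net. It is therefore important to know whether the difficulty comes from the net or from the calculus of uncertainty itself.

Ling and Valtorta [1995] approached this question in two ways. Following Ginsberg [1988], they studied *reduction*, which removes the intermediate propositions, and found that the MYCIN functions do not permit it. They also considered *complete refinement*, in which rules and intermediate propositions may be added and deleted at will. In their Section 6 they conjectured that complete refinement of deep rule bases is NP-hard, and that it is harder than synthesis with a fixed structure. A proof of NP-hardness must exclude solutions of every size and depth, so it cannot encode anything in the net.

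We take up both approaches. Throughout, certainties lie in $[0,1]$, strengths are multiplicative, conjunction is MIN, and a proposition may be used in any number of rules. Unless we say otherwise, conditions are conjunctive and the integrator is probabilistic sum.

Our first result is that MYCIN rule bases are approximately reducible. Every rule base is within a factor $1-\varepsilon$ of one whose depth depends only on $\varepsilon$. The depth does not depend on the number of inputs or on the original rule base. The new rule base may be large, but for fixed $\varepsilon$ polynomial size suffices to approximate any given set of cases within an additive $\varepsilon$.

Our second result determines how accurately complete refinement can be done in polynomial time. Suppose that some rule base satisfies the given cases exactly. Let $v$ be the certainty prescribed by a case and $G$ the certainty computed by the rule base that we construct. Three instances of our dichotomy are as follows.

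| Requirement on every case | Polynomial time | NP-hard |
|---|---|---|
| $\alpha v\le G\le v$ | $\alpha<1-1/e$ | $\alpha>1-1/e$ |
| $v-\eta\le G\le v+\eta$ | $\eta>\eta^*\approx0.187$ | $\eta<\eta^*$ |
| $v/\beta\le G\le\beta v$ | $\beta>\beta^*\approx1.35$ | $\beta<\beta^*$ |

The hardness results place no bound on the size or depth of the solution. They prove the NP-hardness conjecture for MYCIN. On the other hand, when any fixed positive additive error is allowed, complete refinement can be solved with an NP oracle. In that sense it is no harder than strength synthesis.

The choice of combination functions matters. Ling and Valtorta stated their conjecture in a section that treats the integrator MAX. For MAX we give an exact polynomial-time algorithm. For probabilistic sum with disjunctive as well as conjunctive conditions, we fit consistent cases to any fixed additive accuracy in polynomial time. All our algorithms concern the given cases, and we make no claim about prediction on new ones.

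Section 2 sets out the model. Section 3 treats reduction. Sections 4 and 5 prove the two sides of the dichotomy, and Section 6 treats the calculi that use MAX. Related work and conclusions follow in Sections 7 and 8. Two proofs are given in the Appendix.

## 2 The Model of the Rule Bases

### 2.1 Rules and Cases

A *rule base* is a finite list, without recursion, of rules

$$\text{IF } c_1,\dots,c_q \text{ THEN } d \text{ WITH STRENGTH } r \qquad (q\ge1,\ 0\le r\le1).$$

The input propositions have certainties $x_1,\dots,x_n\in[0,1]$ and are not consequences of rules. A proposition that is not asserted has certainty 0. A rule *contributes* $r$ times the minimum certainty of its conditions. The certainty of any other proposition is the probabilistic sum, $a\oplus b=a+b-ab$, of the contributions to it. The empty sum is 0. This is the simplified MYCIN calculus of [Ling and Valtorta, 1995], with no negative certainties and no firing threshold.

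We consider one output proposition, since several outputs can be treated separately. We identify a rule base with the function $F:[0,1]^n\to[0,1]$ that it computes. This function is nondecreasing, and $F(0)=0$.

The *depth* of a rule base is the largest number of rules in a chain. A *flat* rule base has depth one. We allow repeated rules. They can be avoided by copying conditions to fresh propositions, which at most doubles the depth.

**Definitions.** A *case* is a pair $(x,v)\in[0,1]^n\times[0,1]$ with rational entries, written in binary. Cases $(x^1,v_1),\dots,(x^m,v_m)$ are *consistent* if some rule base satisfies $F(x^k)=v_k$ for all $k$. *Complete refinement* asks for such a rule base. Since everything may be changed, the initial rule base plays no role.

We write $\mu$ for the least positive coordinate of $x^1,\dots,x^m$, with $\mu=1$ if there is none.

### 2.2 Simple Rule Bases

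A rule base is *simple* if every rule has one condition. For a vector $N$ of nonnegative integers, let

$$\phi_N(x)=1-\prod_i(1-x_i)^{N_i},\qquad\text{where } 0^0=1.$$

This is the simple flat rule base with $N_i$ rules of strength 1 on input $i$.

**Lemma 2.1**

*(a) Every rule base is the minimum of finitely many simple ones.*

*(b) Every simple rule base is a finite convex combination of functions $\phi_N$.*

*(c) The operations $\oplus$, MIN and multiplication by a strength are nondecreasing. If all arguments are multiplied by $t\in[0,1]$, the result is at least $t$ times its former value.*

**Proof:** Part (a) follows by induction, because $\oplus$ and multiplication by a strength distribute over MIN.

For (b), each input is some $\phi_N$, and $rf=rf+(1-r)\phi_0$. The operation $\oplus$ is affine in each argument, and $\phi_N\oplus\phi_{N'}=\phi_{N+N'}$. Induction applies again.

For (c), note that $ta\oplus tb=t(a+b-tab)\ge t(a\oplus b)$. The other statements are immediate. □

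### 2.3 Poisson Terms and Rounding

Let $g(t)=-\ln(1-t)$ and $h(t)=1-e^{-t}$, with $g(1)=\infty$ and $h(\infty)=1$. These functions are inverse to each other, and $g(a\oplus b)=g(a)+g(b)$. We use the elementary bounds

$$t\le g(t)\le\frac{t}{1-t},\qquad t-\frac{t^2}{2}\le h(t)\le t,\qquad h(ct)\ge c\,h(t)\quad(0\le c\le1). \tag{1}$$

**Lemma 2.2** *Let $y_1,\dots,y_q$ be certainties of propositions, let $\lambda_i\ge0$, and let $0<\gamma<1$. Choose positive integers $M_i\ge\lambda_i/\gamma$. Join the $i$-th proposition to a new proposition by $M_i$ rules of strength $(1-\gamma)\lambda_i/M_i$. Then the new certainty lies between $(1-\gamma)h(\sum\lambda_iy_i)$ and $h(\sum\lambda_iy_i)$.*

**Proof:** Each contribution is at most $\gamma$. By the first bound in (1), the value of $g$ at the new certainty lies between $(1-\gamma)\sum\lambda_iy_i$ and $\sum\lambda_iy_i$. Now apply $h$ and the third bound. □

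A *Poisson term* is a function $h(\sum_N\lambda_N\phi_N)$ with finitely many $\lambda_N\ge0$. By Lemma 2.2, it is approximated from below, within any factor $1-\gamma$, by a simple rule base of depth two. By Lemma 2.1(b), $h(\lambda f)$ is a Poisson term for every simple $f$, however deep $f$ may be.

Any $M\ge2$ identical rules can be replaced by $O(\log M)$ rules, by forming $y\oplus y$ repeatedly and using the binary expansion of $M$. We call this *doubling*.

**Lemma 2.3** *If an error of at most $\Delta$ is introduced into the contribution of each of the $R$ rules of a rule base, the output changes by at most $2^R\Delta$.*

**Proof:** Order the rules so that each depends only on earlier ones. All operations are 1-Lipschitz in each argument, and MIN is 1-Lipschitz in the maximum norm. The accumulated error $e_j$ of the $j$-th contribution therefore satisfies $e_j\le\Delta+\sum_{i<j}e_i$. Hence $\sum_je_j\le2^R\Delta$. □

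In particular, a rule base with rational strengths can be evaluated to $b$ bits in time polynomial in $b$, its description and its input.

## 3 Approximate Reduction

### 3.1 Flat Rule Bases Do Not Suffice

Allowing a constant factor of error does not make reduction to a flat rule base possible.

**Theorem 3.1** *Let $F=\min(x_1\oplus\dots\oplus x_n,\ y_1\oplus\dots\oplus y_n)$. If $G$ is flat and $\alpha F\le G\le F$ everywhere, then $\alpha\le1/n$.*

**Proof:** Since $G\le F$, each rule of positive strength has both an $x_i$ and a $y_j$ among its conditions. Set $x_i=y_j=1$ and all other inputs to 0. This shows that the rules with conditions exactly $\{x_i,y_j\}$ have total strength at least $\alpha$. Now set all inputs to $t$ and let $t\to0$. Then $G\ge n^2\alpha t-O(t^2)$, whereas $F\le nt$. □

### 3.2 Reduction to Bounded Depth

**Theorem 3.2** *For every rule base $F$ and every $0<\varepsilon<1$, there is a rule base $G$ of depth $O(\varepsilon^{-2}\log(2/\varepsilon))$ such that*

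$$(1-\varepsilon)F(x)\le G(x)\le F(x)\qquad\text{for all }x\in[0,1]^n.$$

*The implied constant is absolute. If $F$ is simple, so is $G$.*

We cannot simply cut off the deep layers, since they may carry all the evidence. Instead we weaken each rule slightly and make up the loss with a Poisson term, which reaches the inputs in two layers. After enough layers, nearly all the evidence has been diverted into these terms. The following lemma measures the progress made in one layer.

**Lemma 3.3** *Let $0<\rho<1$, $\kappa>0$, $0<c<1$ and $c'=1-(1-c)\rho^\kappa$. Suppose that $\theta(1-\theta)\ge2\kappa$ for all $\theta\in[c,c']$. If $a,f\in[0,1]$ satisfy $c\,g(f)\le g(a)\le g(f)$, then*

$$a'=\rho^{1+\kappa}a\ \oplus\ h\big((1-\rho^\kappa)\rho f\big)$$

*satisfies $c'g(\rho f)\le g(a')\le g(\rho f)$.*

**Proof:** See Appendix.

**Proof of Theorem 3.2:** By Lemma 2.1(a) it suffices to treat simple $F$, since taking a minimum adds one layer. Put $\delta=\varepsilon/4$, $\rho=1-\delta$ and $\kappa=\delta/4$.

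*Step 1: making the strengths uniform.* Delete the rules of strength 0 and unfold $F$ into a tree rooted at the output. Let $p_v$ be the product of the strengths between the root and node $v$. Let $w_v$ be $p_v$ times the certainty of $v$.

At a leaf carrying input $i$, we have $w_v=p_vx_i$. At any other node, $w_v$ is obtained by combining the values $w$ of its children with the operation

$$(a,b)\mapsto a+b-ab/p_v\qquad(0\le a,b\le p_v).$$

This expression is nondecreasing and homogeneous of degree one in $(a,b,p_v)$. By induction, $w_{\rm root}$ is nondecreasing and homogeneous of degree one in the family $(p_v)$, over positive families that do not increase away from the root.

Round every $p_v$ down to a power $\tilde p_v$ of $\rho$. Then $\rho p_v\le\tilde p_v\le p_v$ and $\tilde p_{\rm root}=1$. The ratios of the $\tilde p_v$ along the edges are the strengths of a rule base $\tilde F$ with

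$$\rho F\le\tilde F\le F.$$

Subdivide each edge of strength $\rho^j$, $j\ge1$, into $j$ edges of strength $\rho$. Contract the edges of strength 1 between inner nodes. We obtain

$$\tilde F=\phi_N\oplus y_1\oplus\dots\oplus y_q,$$

where the $y_i$ are *branches*. A branch is, recursively, a function of the form

$$y=\rho\,(\phi_N\oplus y_1\oplus\dots\oplus y_q),$$

with its own vector $N$ and its own $q\ge0$ branches.

*Step 2: diverting the evidence.* For each branch $y$ define

$$y^{(0)}=h(y),\qquad y^{(t+1)}=\rho^{1+\kappa}\big(\phi_N\oplus y_1^{(t)}\oplus\dots\oplus y_q^{(t)}\big)\ \oplus\ h\big((1-\rho^\kappa)y\big).$$

Let $c_t=1-(1-\delta)\rho^{\kappa t}$, and let $T$ be the largest integer with $c_T\le1-\delta$. Then

$$T\le4\delta^{-2}\ln(1/\delta),\qquad 1-c_T<\delta\rho^{-\kappa}\le2\delta.$$

We claim that for all branches, all inputs and all $0\le t\le T$,

$$c_t\,g(y)\le g(y^{(t)})\le g(y). \tag{2}$$

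For $t=0$ we have $g(y^{(0)})=y$ and $c_0=\delta$. Since $y\le\rho$, the bounds (1) give $\delta g(y)\le y\le g(y)$.

Suppose that (2) holds for some $t<T$. Put $f=\phi_N\oplus\bigoplus_iy_i$ and $a=\phi_N\oplus\bigoplus_iy_i^{(t)}$. Since $g$ turns $\oplus$ into addition, $c_tg(f)\le g(a)\le g(f)$. On $[\delta,1-\delta]$ we have $\theta(1-\theta)\ge\delta/2=2\kappa$. Lemma 3.3 now gives (2) for $t+1$.

At the root, put $G_0=\phi_N\oplus\bigoplus_iy_i^{(T)}$. By (2) and (1),

$$\tilde F\ge G_0\ge h\big(c_T\,g(\tilde F)\big)\ge(1-2\delta)\tilde F.$$

*Step 3: writing the rules.* The expression for $G_0$ has depth $O(T+1)$, and its leaves are inputs and Poisson terms. Implement each Poisson term in depth two, within a factor $1-\delta$. By Lemma 2.1(c), the resulting simple rule base $G$ satisfies $(1-\delta)G_0\le G\le G_0$. Finally, $(1-\delta)^2(1-2\delta)\ge1-\varepsilon$. □

### 3.3 Reduction to Polynomial Size on Given Cases

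Theorem 3.2 does not bound the number of rules. On a finite set of cases we can bound it as well.

**Theorem 3.4** *Fix $0<\varepsilon<1$. For every rule base $F$ and all rational points $x^1,\dots,x^m$, there is a rule base $G$ with rational strengths such that*

$$F(x^k)-\varepsilon\le G(x^k)\le F(x^k)\qquad(1\le k\le m).$$

*Its description length is bounded by a polynomial, depending only on $\varepsilon$, in the description length of the points.*

**Proof:** In Lemma 2.1(a), retain for each point one simple rule base that attains the minimum there. It suffices to treat each of these. By Theorem 3.2, at the cost of a factor $1-\varepsilon/3$, we may work with a simple tree whose depth is at most a constant $d$. Put $\gamma=\varepsilon/(3d+9)$ and $\Lambda=\lceil\ln(1/\gamma)\rceil$. All comparisons below are made at the $m$ points, and no step increases a value.

Consider a node with contributions $y_1,\dots,y_q$. For each $k$, mark $\lceil\Lambda/\gamma\rceil$ contributions that exceed $\gamma$ at $x^k$, or all such contributions if there are fewer. Replace the unmarked contributions by the single Poisson term

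$$h\Big(\sum_{i\text{ unmarked}}y_i\Big)=\bigoplus_{i\text{ unmarked}}h(y_i).$$

If some unmarked contribution exceeds $\gamma$ at $x^k$, the marked ones alone give certainty at least $1-(1-\gamma)^{\Lambda/\gamma}\ge1-\gamma$ there. Otherwise $h(y_i)\ge(1-\gamma)y_i$ at $x^k$ for all unmarked $i$. In either event the node loses at most a factor $1-\gamma$.

Continue recursively in the marked subtrees. By Lemma 2.1(c), the total loss is at most a factor $(1-\gamma)^d$. Each node retains at most $m\lceil\Lambda/\gamma\rceil$ children, so polynomially many nodes remain.

Next consider a Poisson term $h(\sum\lambda_N\phi_N)$. By Carathéodory's theorem for cones in $\mathbb R^m$, we may assume that it has at most $m$ summands. Let $M=\lceil\Lambda/\mu\rceil$ and make three changes.

1. Truncate each $N_i$ at $M$. A value of $\phi_N$ that changes remains at least $1-(1-\mu)^M\ge1-\gamma$.
2. Truncate each $\lambda_N$ at $M$. Every nonzero value of $\phi_N$ is at least $\mu$, so a value of the Poisson term that changes remains at least $1-\gamma$.
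3. Implement the term by Lemma 2.2, using doubling both there and for the $\phi_N$.

Each change loses at most a factor $1-\gamma$. The number of rules is now polynomial, and the overall factor is at least $(1-\varepsilon/3)(1-\gamma)^{d+3}\ge1-2\varepsilon/3$. By Lemma 2.3, rounding the strengths down to polynomially many bits costs at most an additive $\varepsilon/3$. □

**Corollary 3.5** *For each fixed $\varepsilon>0$, a rule base that fits given consistent cases within an additive $\varepsilon$ can be found in polynomial time with an NP oracle.*

**Proof:** We may assume that $\varepsilon<1$ is rational. By Theorem 3.4, some rule base of polynomial length has errors at most $\varepsilon/3$. A verifier evaluates a proposed rule base to precision $\varepsilon/3$, and accepts if all computed errors are at most $2\varepsilon/3$. It accepts at least one candidate, and every accepted candidate has errors at most $\varepsilon$. An accepted candidate can be found bit by bit with the oracle. □

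## 4 Complete Refinement by Linear Programming

### 4.1 An Inequality for All Rule Bases

For $w=(w_1,\dots,w_L)$ define

$$D(w)=\sum_{j=1}^L\big(e^{-(j-1)/L}-e^{-j/L}\big)\,w_j.$$

The weights sum to $1-1/e$. Rule bases need not compute concave functions, but they obey Jensen's inequality with these discounted weights.

**Lemma 4.1** *For every rule base $F$ and all points $x^1,\dots,x^L$ with mean $\bar x$,*

$$F(\bar x)\ge D\big(F(x^1),\dots,F(x^L)\big).$$

**Proof:** By Lemma 2.1(a), there is a simple $f\ge F$ with $f(\bar x)=F(\bar x)$, so it suffices to treat $f$. The inequality is linear in the function, so by Lemma 2.1(b) it suffices to treat $\phi_N$.

Put $a_j=\phi_N(x^j)$. Then $a_j\le1$ and $a_j\le N\cdot x^j$. Using $1-t\le e^{-t}$, a telescoping sum, and (1), we obtain

$$\begin{aligned}
\phi_N(\bar x)&\ge h(N\cdot\bar x)\ge h\Big(\frac1L\sum_ja_j\Big)\\
&=\sum_je^{-(a_1+\dots+a_{j-1})/L}\,h(a_j/L)\\
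&\ge\sum_je^{-(j-1)/L}\,h(1/L)\,a_j=D(a).\qquad\square
\end{aligned}$$

**Definitions.** A *tolerance* is a pair of continuous nondecreasing functions $\ell,u:[0,1]\to[0,1]$ with $\ell(v)\le v\le u(v)$. We require that they can be evaluated at a rational point to $b$ bits in time polynomial in $b$ and the length of the point. A rule base $G$ *meets the tolerance with slack* $\varepsilon$ if

$$\ell(v_k)-\varepsilon\le G(x^k)\le u(v_k)+\varepsilon\qquad\text{for all }k.$$

The tolerance is *admissible* if, for all $L\ge1$ and all $1\ge w_1\ge\dots\ge w_L\ge0$,

$$\prod_{j=1}^L\big(1-\ell(w_j)\big)^{1/L}+u\big(D(w)\big)\ge1. \tag{3}$$

Section 5.2 reduces (3) to an inequality in one variable for the usual measures of error.

### 4.2 The Algorithm

The algorithm of Figure 1 creates one intermediate proposition for each case, and one more to serve as an approximate constant.

---

1. Put $\gamma=\varepsilon/3$, $\Lambda=\lceil\ln(1/\gamma)\rceil$ and $M=\lceil\Lambda/\mu\rceil$.
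2. For each $k$, compute a rational $a_k\in[0,\Lambda]$ with $\ell(v_k)-\gamma\le h(a_k)\le\ell(v_k)$.
3. For each $j$, find $b_j\ge0$ and $z^j\in\mathbb R^n_{\ge0}$ that minimize $b_j+z^j\cdot x^j$ subject to $b_j+z^j\cdot x^k\ge a_k$ for all $k$. Truncate all their entries at $M$.
4. Create a proposition ANY with certainty $\phi_{(M,\dots,M)}(x)$.
5. For each $j$, use Lemma 2.2 to create a proposition $H_j$ that approximates $h(b_j\,\mathrm{ANY}+z^j\cdot x)$ from below within a factor $1-\gamma$.
6. Add the rule IF $H_1,\dots,H_m$ THEN output WITH STRENGTH 1.

*Figure 1: Complete refinement by linear programming*

---

**Theorem 4.2** *Let $(\ell,u)$ be an admissible tolerance. Given consistent cases and a rational $0<\varepsilon<1$, the algorithm of Figure 1 constructs a rule base $G$ with*

$$\ell(v_k)-\varepsilon\le G(x^k)\le u(v_k)\qquad\text{for all }k.$$

*With doubling, it runs in time polynomial in the binary lengths of the cases and of $\varepsilon$. Without doubling, $G$ has depth at most three and $O(mn\log(2/\varepsilon)/(\mu\varepsilon))$ rules.*

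**Proof:** Each linear program is feasible and bounded below. Truncation does not raise the objective. It also preserves feasibility, because a truncated entry with a positive coefficient still contributes at least $M\mu\ge\Lambda\ge a_k$. The bounds on time and size follow from Lemma 2.2 and polynomial-time linear programming.

For the lower bound, the case $x^k=0$ is trivial, since then $v_k=0$. Otherwise $\mathrm{ANY}(x^k)\ge1-\gamma$. Hence, for every $j$,

$$H_j(x^k)\ge(1-\gamma)\,h\big((1-\gamma)a_k\big)\ge(1-\gamma)^2h(a_k)\ge\ell(v_k)-3\gamma.$$

For the upper bound, fix $j$ and let $S$ be the optimum of the $j$-th program. Then $G(x^j)\le H_j(x^j)\le h(S)$. By duality, there are rationals $y_k\ge0$ with

$$S=\sum_ky_ka_k,\qquad\sum_ky_k\le1,\qquad\sum_ky_kx^k\le x^j.$$

Let $L$ be a common denominator of the $y_k$. Form a list of $L$ points by taking $Ly_k$ copies of each $x^k$ and padding with zero vectors. Its mean is at most $x^j$ in every coordinate.

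Let $F$ satisfy the cases, and let $w_1\ge\dots\ge w_L$ be its values on this list. Lemma 4.1 and monotonicity give $D(w)\le F(x^j)$. Moreover, $e^{-a_k}\ge1-\ell(F(x^k))$ for all $k$. Thus (3) yields

$$e^{-S}\ge\prod_i\big(1-\ell(w_i)\big)^{1/L}\ge1-u(D(w))\ge1-u(F(x^j)).$$

Therefore $h(S)\le u(F(x^j))=u(v_j)$. □

Until its last line, the proof uses only $F(x^k)\ge v_k$. It therefore extends to imprecise cases. If some rule base has $v_k\le F(x^k)\le v'_k$ for all $k$, the same algorithm gives $\ell(v_k)-\varepsilon\le G(x^k)\le u(v'_k)$.

## 5 The Limit of Efficient Refinement

### 5.1 Hardness for Every Other Tolerance

We use the following strengthening of Feige's [1998] theorem on maximum coverage.

**Theorem 5.1** ([Ezra et al., 2023, Proposition 3.2]) *Fix $M>1$ and $0<\varepsilon<1/e$. Given an integer $K$ and a family $\mathcal A$ of subsets of a finite set $\Omega$, each of size $|\Omega|/K$, it is NP-hard to distinguish the following alternatives.*

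*(i) Some $K$ sets of $\mathcal A$ cover $\Omega$.*

*(ii) Every subfamily of $tK$ sets, with $t\le M$, covers at most a fraction $1-e^{-t}+\varepsilon$ of $\Omega$.*

Every violation of (3) can be turned into a reduction from this problem.

**Theorem 5.2** *If a tolerance is not admissible, there is an $\varepsilon>0$ for which it is NP-hard to distinguish the following alternatives.*

*(i) The given cases are consistent.*

*(ii) No rule base, of any size or depth and with any real strengths, meets the tolerance with slack $\varepsilon$.*

**Proof:** See Appendix.

It follows that finding a rule base with slack $\varepsilon/2$ for consistent cases is NP-hard, since its approximate evaluation would distinguish the alternatives. The verifier of Corollary 3.5 places the promise problem in NP, so it is NP-complete.

Theorems 4.2 and 5.2 together form our dichotomy. *Unless P = NP, a tolerance can be met on consistent cases in polynomial time, for every fixed positive slack, if and only if it is admissible. When it can, the algorithm of Figure 1 does so.*

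### 5.2 Sharp Thresholds

**Lemma 5.3** *A tolerance with $\ell$ convex and $u$ concave is admissible if and only if*

$$(1-\ell(1))^t+u(1-e^{-t})\ge1\qquad\text{for all }0<t\le1. \tag{4}$$

**Proof:** The geometric mean is concave and nondecreasing, so the left side of (3) is concave in $w$. It therefore suffices to check the vertices of the simplex $1\ge w_1\ge\dots\ge w_L\ge0$. These consist of $j$ ones followed by zeros. Since $\ell(0)=0$, inequality (3) is automatic for $j=0$, and for $j\ge1$ it is (4) with $t=j/L$. Continuity extends (4) from rational to real $t$. □

Let $\eta^*\approx0.187$ be the least $\eta$ such that $\eta^t+\eta\ge e^{-t}$ for all $0<t\le1$. Let $\beta^*\approx1.35$ be the positive root of $1/\beta+e^{-\beta}=1$.

**Theorem 5.4** *Fix rational parameters $\alpha,\eta\in[0,1]$ and $\beta\ge1$. Given consistent cases, finding a rule base $G$ that satisfies, for all $k$,*

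*(a) $\alpha v_k\le G(x^k)\le v_k$ is polynomial if $\alpha<1-1/e$, and NP-hard if $\alpha>1-1/e$;*

*(b) $|G(x^k)-v_k|\le\eta$ is polynomial if $\eta>\eta^*$, and NP-hard if $\eta<\eta^*$;*

*(c) $v_k/\beta\le G(x^k)\le\beta v_k$ is polynomial if $\beta>\beta^*$, and NP-hard if $\beta<\beta^*$.*

*Moreover, deciding whether given cases are consistent is NP-hard.*

**Proof:** For (a), take $\ell(v)=\alpha v$ and $u(v)=v$. Then (4) reads $(1-\alpha)^t\ge e^{-t}$.

For (b), take $\ell(v)=\max(0,v-\eta)$ and $u(v)=\min(1,v+\eta)$. Then (4) is equivalent to $\eta^t+\eta\ge e^{-t}$.

For (c), take $\ell(v)=v/\beta$ and $u(v)=\min(1,\beta v)$. Then (4) is equivalent to $h(t\,g(1/\beta))\le\beta h(t)$. Letting $t\to0$ shows that $g(1/\beta)\le\beta$ is necessary. It is sufficient because $h(\beta t)\le\beta h(t)$. This condition is the same as $\beta\ge\beta^*$.

The hardness statements now follow from Theorem 5.2. For the algorithms, apply Theorem 4.2 with a rational parameter strictly between the given one and the threshold. Take $\varepsilon$ to be a sufficiently small constant times the least positive $v_k$. If all $v_k$ vanish, use the empty rule base. □

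## 6 Complete Refinement with MAX

### 6.1 MAX as the Integrator

**Theorem 6.1** *Suppose that MAX replaces $\oplus$. Then one can decide in polynomial time whether some rule base satisfies the given cases exactly and, if so, construct one of depth at most two. One can also decide in polynomial time whether a flat one exists and, if so, construct it.*

**Proof:** By distributivity, every rule base is a maximum of terms $\min_{i\in I}r_ix_i$, with $I\ne\emptyset$ and $r_i\in[0,1]$. Suppose that $F$ satisfies the cases and that $v_j>0$. Some term of $F$ equals $v_j$ at $x^j$. For each $i$ in this term, $x^j_i\ge v_j$ and $r_i\ge v_j/x^j_i$. Hence

$$T_j(x)=\min_{i:\ x^j_i\ge v_j}\ \frac{v_j}{x^j_i}\,x_i$$

has a nonempty index set, satisfies $T_j\le F$, and has $T_j(x^j)=v_j$. It follows that $\max_{j:\,v_j>0}T_j$ satisfies the cases, where an empty maximum is 0. This rule base has depth at most two and depends only on the cases. We construct it and test it, rejecting if an index set is empty or the test fails.

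Now suppose that $F$ is flat. Some rule $r\min_{i\in I}x_i$ equals $v_j$ at $x^j$. Put $\theta=\min_{i\in I}x^j_i$, so that $r=v_j/\theta$. Enlarging $I$ to $\{i:x^j_i\ge\theta\}$ preserves the value at $x^j$ and increases no value. Since $\theta$ is a coordinate of $x^j$, there are at most $mn$ candidate rules in all. We retain those that exceed no prescribed certainty, and test the resulting rule base. □

Theorem 6.1 of [Ling and Valtorta, 1995] asserts that complete synthesis of flat MIN/MAX rule bases is NP-hard. Unless P = NP, that assertion cannot hold when an input may occur in several rules. Its proof treats a solution as a tree whose inputs are divided between two MIN nodes, and we make no claim about that restricted problem.

### 6.2 Disjunctive Conditions

We return to the integrator $\oplus$, but now allow conditions to contain disjunctions, evaluated by MAX. This enlarges both the class of consistent cases and the class of permitted solutions. The thresholds of Theorem 5.4 then give way to an additive approximation scheme, whose analysis rests on reduction.

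**Theorem 6.2** *Fix a rational $0<\varepsilon<1$. Given cases satisfied by some rule base with disjunctive conditions, one can construct in polynomial time a rule base $G$ of that kind with $|G(x^k)-v_k|\le\varepsilon$ for all $k$.*

**Proof:** It suffices to find, for every ordered pair $(j,k)$, a rule base $G_{jk}$ with

$$G_{jk}(x^j)\ge v_j-\varepsilon,\qquad G_{jk}(x^k)\le v_k+\varepsilon. \tag{5}$$

Then $G=\max_j\min_kG_{jk}$ has the required accuracy.

Let $F$ satisfy the cases. Replace each disjunction by a disjunct that is largest at $x^j$. The result is a conjunctive rule base that is at most $F$ and equals $v_j$ at $x^j$. Theorem 3.4 gives a rule base $H$ of polynomial length with $H(x^j)\ge v_j-\varepsilon/3$ and $H(x^k)\le v_k$.

Write $H$ as a circuit over the inputs and 0. Its gates are binary $\oplus$, binary MIN, and multiplication by positive constants. There is a polynomial bound $B$, independent of $F$, such that the circuit has at most $B$ gates, and all its constants and all its nonzero values at the two points are at least $2^{-B}$. The last property holds because each nonzero value is at least $\mu$ times the product of all the constants.

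Put $\rho=1-\varepsilon/(9B)$, so that $\rho^{2B+1}\ge1-\varepsilon/3>1/2$. Let $\Gamma$ consist of 0 and the powers of $\rho$ in $[2^{-B-1},1]$. It has polynomial size. To *round* a number, leave 0 unchanged and round a positive number down to a power of $\rho$.

We build a table of pairs in $\Gamma^2$, storing one circuit with each. Begin with $(0,0)$ and the rounded pairs $(x^j_i,x^k_i)$. In each of $B$ rounds, apply every gate to the existing entries, with constants taken from $\Gamma$, and round the result. Record it if it is a new pair in $\Gamma^2$. Each new entry adds one gate to the stored circuits, so the procedure takes polynomial time.

By Lemma 2.1(c), a recorded pair lies between $\rho^{B+1}$ times the true values of its circuit and those true values. By the same lemma, evaluating $H$ with rounded inputs, constants and gate values loses at most a factor $\rho^{2B+1}$, and so never leaves $\Gamma^2$. The table therefore contains a pair $(a,b)$ with $a\ge v_j-2\varepsilon/3$ and $b\le v_k$. The circuit stored with any such pair satisfies (5). □

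## 7 Related Work

The closest work is [Ling and Valtorta, 1995], from which we take the model and the questions. The hardness results of [Valtorta, 1991] and [Valtorta and Loveland, 1992] include approximate refinement, but concern a prescribed net. The RAPTURE system [Mahoney, 1996] revises both strengths and structure by heuristic methods. We know of no earlier hardness proof or approximation guarantee for MYCIN rule bases of unrestricted structure.

Probabilistic sum is the noisy-OR operation [Pearl, 1988], and its linearization by $g$ is standard. Lemma 2.1(b) amounts to reading a simple rule base as percolation on a tree; see [Lyons, 1992] for the study of such connection probabilities. On Boolean inputs, simple rule bases are coverage functions. Bhaskar and Kumar [2019] proved that extending a partial function to a coverage function is NP-complete, and gave a multiplicative approximation whose ratio grows with the instance. Our problem has real inputs and allows MIN, so the solution need not be a coverage function.

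In the coordinates given by $g$, simple rule bases are nested sums of concave functions, like the deep submodular functions of [Bilmes and Bai, 2017]. That paper proves a strict depth hierarchy for exact representation. Theorem 3.2 shows that, for the MYCIN functions, bounded depth suffices for approximation.

Poisson rounding and the constant $1-1/e$ are familiar from coverage maximization [Feige, 1998; Dughmi et al., 2011; Barman et al., 2020], and Lemma 4.1 is in that tradition. Coverage hardness for all budgets at once goes back to [Feige et al., 2004]. Converting every failure of a relaxation into a hardness result follows the pattern of [Raghavendra, 2008], although we do not need the Unique Games Conjecture. Fitting data by a minimum of affine functions is classical [Afriat, 1967]. The max-min construction in Theorem 6.2 is Stone's [1948], and the table is a standard rounded dynamic program.

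## 8 Conclusions

In the conjunctive MYCIN calculus, any fixed relative accuracy can be obtained with a bounded number of layers. Finding the rules is nevertheless NP-hard, whatever structure the solution is allowed to have. For the tolerances considered here, linear programming attains the best accuracy possible in polynomial time, up to an arbitrarily small error, unless P = NP.

These results suggest two guidelines for knowledge acquisition. First, freedom to invent intermediate propositions does not by itself remove the worst-case difficulty of refinement. Second, a change of connectives can remove it. Using MAX as the integrator permits exact refinement, and allowing disjunctive conditions permits refinement to any fixed additive accuracy.

Several questions remain open. We have no upper bound for deciding *exact* consistency with probabilistic sum, and do not even know that it is decidable. Corollary 3.5 therefore answers the second part of Ling and Valtorta's conjecture only in its approximate form. We do not know the optimal depth in Theorem 3.2. The degree of the polynomial in Theorems 3.4 and 6.2 grows as $\varepsilon$ decreases, and it would be useful to remove this dependence. Negative certainties and firing thresholds also lie outside our analysis.

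## 9 Appendix

**Proof of Lemma 3.3:**

The upper bound follows from $a\le f$, since

$$a'\le\rho^{1+\kappa}f+(1-\rho^\kappa)\rho f=\rho f.$$

For the lower bound we may assume $f<1$. Indeed, $f=1$ forces $a=1$, and that case follows by letting $a=f$ tend to 1.

For $0\le\tau\le\ln(1/\rho)$, put $s=e^{-\tau}$ and define

$$U=g(sf),\qquad P=(s-s^{1+\kappa})f,\qquad W=g(s^{1+\kappa}a)+P,$$

$$\theta=1-(1-c)s^\kappa,\qquad Z=\theta U.$$

At $\tau=0$ we have $W=g(a)\ge c\,g(f)=Z$. At the other endpoint, $W=g(a')$ and $Z=c'g(\rho f)$. We show that $W\ge Z$ throughout.

Dots denote derivatives with respect to $\tau$. Since $sf=h(U)$,

$$\dot U=-(e^U-1),\qquad\dot\theta=\kappa(1-\theta),\qquad\dot P=\kappa h(U)-(1+\kappa)P.$$

Since $W\ge P\ge0$, we have $e^W\ge e^{W-P}(1+P)\ge e^{W-P}+P$. Hence

$$\dot W=\kappa h(U)-(1+\kappa)\big(e^{W-P}+P-1\big)\ge\kappa h(U)-(1+\kappa)(e^W-1). \tag{6}$$

We claim that $Z$ satisfies the opposite inequality,

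$$\dot Z\le\kappa h(U)-(1+\kappa)(e^Z-1). \tag{7}$$

We have $\dot Z=\kappa(1-\theta)U-\theta(e^U-1)$. Expand the exponentials and use $h(U)\ge U-U^2/2$. The linear terms cancel, and the right side of (7) minus the left side is at least

$$\sum_{i\ge2}\big(\theta-(1+\kappa)\theta^i\big)\frac{U^i}{i!}-\kappa\frac{U^2}{2}.$$

Since $\theta\in[c,c']$, every $i\ge2$ satisfies

$$\theta-(1+\kappa)\theta^i\ge\theta(1-\theta)-\kappa\ge\kappa.$$

The expression is therefore nonnegative, which proves (7).

By (6) and (7), $\dot W-\dot Z\ge(1+\kappa)(e^Z-e^W)$. Thus $W-Z$ is increasing wherever it is negative. It starts nonnegative, so it never becomes negative. □

**Proof of Theorem 5.2:**

Choose a tuple that violates (3). By continuity, we may take it to be rational, with $1\ge w_1\ge\dots\ge w_L>0$. Again by continuity, there is a rational $0<\varepsilon<1/e$ such that

$$\prod_{i=1}^L\big(1-\ell(w_i)+2\varepsilon\big)^{1/L}<1-u(v)-\varepsilon \tag{8}$$

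for every $v\in[0,1]$ with $|v-D(w)|\le\varepsilon$. Put $w_0=1$, $w_{L+1}=0$ and

$$\bar v_K=\sum_{j=1}^L(w_j-w_{j+1})\left(1-\Big(1-\frac1{LK}\Big)^{jK}\right).$$

As $K\to\infty$, this tends to $\sum_j(w_j-w_{j+1})h(j/L)=D(w)$.

Take an instance $(\Omega,\mathcal A,K)$ of Theorem 5.1, with this $\varepsilon$ and with $e^{-M}\le\varepsilon$. Instances with bounded $K$ can be decided by enumeration, so we may assume $|\bar v_K-D(w)|\le\varepsilon$. By the choice of $M$, the coverage bound in alternative (ii) holds for all $t\ge0$.

*The cases.* There is an input $x_{i,S}$ for each $1\le i\le L$ and each $S\in\mathcal A$.

- For each $i$ and each $\omega\in\Omega$ there is an *element case* $x^{i,\omega}$. It sets $x_{i,S}=1$ for the sets $S$ that contain $\omega$, and sets all other inputs to 0. Its output is $w_i$.
- The *central case* $\bar x$ sets every input to $1/(LK)$. Its output is $\bar v_K$.

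Since $L$ is constant and $K\le|\Omega|$, these cases can be written in polynomial time.

*Suppose that $K$ sets cover $\Omega$.* Let $A_i$ be the probabilistic sum of the inputs $x_{i,S}$ over these $K$ sets. Define a rule base with output $Y_1$ by

$$Y_{L+1}=0,\qquad Y_i=\frac{w_i}{w_{i-1}}\,(A_i\oplus Y_{i+1}).$$

Then $w_{i-1}Y_i=w_iA_i+(1-A_i)\,w_iY_{i+1}$. Downward induction on $i$ gives

$$w_{i-1}Y_i=\sum_{j=i}^L(w_j-w_{j+1})\,(A_i\oplus\dots\oplus A_j).$$

At $x^{i,\omega}$ we have $A_i=1$, and the other $A_j$ vanish. Hence $Y_1=\sum_{j\ge i}(w_j-w_{j+1})=w_i$. At $\bar x$ the formula gives $Y_1=\bar v_K$. The cases are therefore consistent.

*Suppose that alternative (ii) of Theorem 5.1 holds.* Assume, for a contradiction, that a rule base $F$ meets the tolerance with slack $\varepsilon$. By Lemma 2.1, there is a simple $f\ge F$ with $f(\bar x)=F(\bar x)$, and $f=\mathbb E\,\phi_N$ for a finitely supported random vector $N$. Put

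$$t_i=\frac1K\sum_{S\in\mathcal A}N_{i,S}.$$

For a fixed $N$, at most $t_iK$ sets have $N_{i,S}>0$. They leave at least a fraction $e^{-t_i}-\varepsilon$ of $\Omega$ uncovered. If $\omega$ is uncovered, then $\phi_N(x^{i,\omega})=0$. Averaging over $\omega$ and $N$, and using $f(x^{i,\omega})\ge\ell(w_i)-\varepsilon$, we obtain

$$\mathbb E\,e^{-t_i}\le1-\ell(w_i)+2\varepsilon.$$

At the central case, Hölder's inequality and (8) now give

$$\begin{aligned}
1-F(\bar x)&=\mathbb E\Big(1-\frac1{LK}\Big)^{K(t_1+\dots+t_L)}\\
&\le\mathbb E\prod_ie^{-t_i/L}\\
&\le\prod_i\big(\mathbb E\,e^{-t_i}\big)^{1/L}<1-u(\bar v_K)-\varepsilon.
\end{aligned}$$

Thus $F(\bar x)>u(\bar v_K)+\varepsilon$, a contradiction. □

**Remark:** The rule base $Y_1$ is a tree in which each input occurs at most once. The hardness result therefore also holds when solutions are required to be such trees.
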